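# Amortized SHAP values for every bounded predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

SHAP values are often amortized: a predictor is studied once, and the result is reused to explain many inputs. Existing guarantees need the predictor or its explanations to have a simple form, such as a sparse Fourier representation. We show that boundedness is enough. If the $n$ features are $C$-spectrally independent, then the SHAP vector of **every** bounded predictor is within mean squared error $O(d^{-1/C})$ of a polynomial of degree $d$. The bound does not depend on $n$, and it holds for interventional SHAP, conditional SHAP and every other feature-removal rule. At any fixed accuracy, an explainer can therefore be built in polynomial time, even when learning the predictor takes exponentially many queries. Conditional SHAP values can be learned at the same rate from i.i.d. labeled samples, with no conditional sampler.

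For every integer $C$ we prove that this rate is optimal. With binary features, $M$ preprocessing queries and $q$ further queries per explained input, the best possible error is

$$\Big(\frac{\log n}{\log M}\Big)^{1/C}\min\Big\{1,\frac nq\Big\}$$

over a wide range of $M$ and $q$. This is tight up to a constant for $q\le n$, and up to a factor $O(1+\log(q/n))$ for larger $q$.

## 1 Introduction

A local feature attribution divides a prediction $h(x)$ among the features of the input $x$. The most common attribution is the SHAP value [Lundberg and Lee, 2017], which is the Shapley value of a game whose players are the features. Its definition involves exponentially many coalitions. For a bounded black-box predictor, sampling estimates the whole SHAP vector to mean squared error $\varepsilon$ with $O(n/\varepsilon)$ queries [Li et al., 2026]. This cost is paid again for every input.

Amortized methods try to pay only once. FastSHAP [Jethani et al., 2022] trains a network to output SHAP values. FourierSHAP [Gorji et al., 2025] computes a sparse Fourier approximation of the predictor and evaluates the SHAP values of that approximation in closed form. Gorji et al. justify the first step by the spectral bias of neural networks and trees. Their result is exact for sparse predictors, but it gives no error bound for other black boxes. They leave conditional SHAP values and continuous features open.

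This raises a basic question: *which predictors can be explained in an amortized way, and at what cost?* One might expect that the predictor has to be learnable. We show that it does not. The SHAP map smooths the predictor, and the dependence among the features determines how strongly.

**Our contributions:** We measure dependence by the spectral independence constant $C$, which equals $1$ for independent features.

1. The SHAP map of every bounded predictor, under every removal rule, is within mean squared error $O(d^{-1/C})$ of degree $d$ (Theorem 4).
2. For features with $K$ values, $(nK)^{O(d)}$ queries produce an explainer with this error. It makes no further queries, and it does not need to know the data distribution. Additional queries per input reduce the error at a quantified rate (Theorem 5).
3. Conditional SHAP values can be learned at the same rate from labeled samples alone (Theorem 6). To our knowledge, this is the first polynomial-time guarantee at fixed accuracy for a nonparametric class of dependent distributions and arbitrary bounded predictors. Both algorithms extend to continuous features (Corollary 7).
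4. The exponent $1/C$ is optimal for every integer $C$. The lower bound holds for any stored representation, with white-box access and unlimited preprocessing time. It also shows that some assumption on the data distribution is necessary (Theorem 8).

The proofs use a decay estimate for high-degree functions. It belongs to a line of work by Alev and Lau [2020], Gotlib and Kaufman [2023] and Chandrasekaran et al. [2026], and we do not count it among our contributions. Appendix A gives the details.

## 2 Background

Throughout, $n\ge2$, logarithms are natural, and $A$ denotes an absolute constant that may change between occurrences.

### 2.1 Shapley values

The Shapley value of a game $v:2^{[n]}\to\mathbb R$ is the vector with entries

$$\phi_i(v)=\frac1n\sum_{S\subseteq[n]\setminus\{i\}}\binom{n-1}{|S|}^{-1}\big(v(S\cup\{i\})-v(S)\big).$$

Let $X\sim\mu$ take values in $\mathcal X^n$, where $|\mathcal X|=K$. A *masked input* is a pair $\tau=(S,x_S)$, which we identify with the set $\{(i,x_i):i\in S\}$. A *masked model* is any function $V$ from masked inputs to $[-1,1]$. Its SHAP map $\phi^V(x)\in\mathbb R^n$ is the Shapley value of the game $v_x(S)=V(S,x_S)$. This covers the removal rules catalogued by Covert et al. [2021]. For a predictor $h:\mathcal X^n\to[-1,1]$, the two main examples are:

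- **Interventional SHAP:** $V(S,x_S)=\mathbb E\,h(x_S,\tilde X_{[n]\setminus S})$, where $\tilde X$ follows an arbitrary background distribution.
- **Conditional SHAP:** $V(S,x_S)=\mathbb E[h(X)\mid X_S=x_S]$.

A *query* to $V$ at $\tau$ returns a fresh random variable in $[-1,1]$ with mean $V(\tau)$. In the interventional case, this takes one background draw and one evaluation of $h$. In the conditional case, it takes a conditional sampler. Theorem 6 removes that requirement.

The *error* of an explainer $\hat\phi$ is

$$\mathbb E\,\|\hat\phi(X)-\phi^V(X)\|_2^2,$$

where the expectation is over a fresh $X\sim\mu$ and the algorithm's randomness. The error is summed over all $n$ features.

### 2.2 Low-degree representations

Let $\mathcal P_d$ be the span of the indicators $\tau\mapsto\mathbf 1[\sigma\subseteq\tau]$ with $|\sigma|\le d$. Its dimension is at most $(nK+1)^d$. On unmasked binary inputs, it is the space of functions of Fourier degree at most $d$.

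Reveal the features of $X$ in a uniformly random order. This gives a chain $\tau_0\subset\tau_1\subset\dots\subset\tau_n$. A function *on level $k$* is a function of $\tau_k$, and its norm is the $L^2$ norm under the law of $\tau_k$. We write $\operatorname{dist}(f,\mathcal P_d)$ for distance in this norm. For vector-valued functions, squared distances are summed over coordinates.

For $g$ on level $k$ and $f$ on level $k+1$, define

$$\mathsf Ug=\mathbb E[g(\tau_k)\mid\tau_{k+1}],\qquad \mathsf Df=\mathbb E[f(\tau_{k+1})\mid\tau_k].$$

These operators are adjoint contractions. The operator $\mathsf U$ averages over the deletion of one feature, so it multiplies $\mathbf 1[\sigma\subseteq\cdot\,]$ by $1-|\sigma|/(k+1)$. Hence $\mathsf U$ preserves $\mathcal P_d$, and $\mathsf D$ preserves orthogonality to $\mathcal P_d$.

### 2.3 Dependent features

Let $C\ge1$. The distribution $\mu$ is *$C$-spectrally independent* if, conditionally on any event $X_S=x_S$ of positive probability,

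$$\operatorname{Var}\Big(\sum_{i\notin S}g_i(X_i)\Big)\le C\sum_{i\notin S}\operatorname{Var}\big(g_i(X_i)\big)\qquad\text{for all functions }g_i. \tag{1}$$

The notion is due to Anari et al. [2020], whose parameter is $C-1$. Examples include the following.

- Independent features have $C=1$.
- Independent groups of at most $C$ features, with arbitrary dependence inside each group, satisfy (1) by Cauchy–Schwarz.
- One-hot encodings of independent categorical features have $C=2$. Indeed, if category $a$ has probability $p_a$, then $\frac12\sum_{a\ne a'}p_ap_{a'}(g_a-g_{a'})^2\le2\sum_ap_a(1-p_a)g_a^2$.
- Ising models with interaction matrix $0\preceq J\prec I$ satisfy (1) with $C=1/(1-\|J\|)$ [Eldan et al., 2022].

In Sections 3 and 4, $\mu$ is $C$-spectrally independent and $1\le d<n$ is an integer. We write

$$\delta=\Big(\frac C{d+1}\Big)^{1/C}\le 2d^{-1/C},\qquad u_k=\frac{\max\{n-k-C,0\}}n.$$

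Thus $u_k$ is roughly the fraction of features masked on level $k$.

## 3 Every bounded predictor has approximately low-degree SHAP values

We first record that masking more than a $\delta$ fraction of the features suppresses degrees above $d$. We then show that SHAP values contain such a masking step.

### 3.1 Masking suppresses high degrees

**Lemma 1.** *If $0\le k<n-C$ and $f$ is a function on level $k+1$, then*

$$\frac{d+1}n\,u_k^{C-1}\operatorname{dist}(f,\mathcal P_d)^2\le\|f\|^2-\|\mathsf Df\|^2.$$

(Proof in Appendix B.1)

**Lemma 2.** *(a) Every function $g$ on level $m$ satisfies*

$$\operatorname{dist}(\mathsf U^{n-m}g,\mathcal P_d)\le e^{-(u_m/\delta)^C/2}\,\|g\|.$$

*(b) Let $|h|\le1$, and let $V_k=\mathsf D^{n-k}h$ be its conditional masked model on level $k$, where $1\le k<n-C$. Then*

$$\operatorname{dist}(V_k,\mathcal P_d)\le(\delta/u_k)^{C/2}.$$

*If $C=1$, this distance is also at most $e^{-u_k/(2\delta)}$.* (Proof in Appendix B.2)

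Part (b) does not follow from part (a) by duality. With dependent features, a conditional expectation of a low-degree polynomial can have high degree.

### 3.2 SHAP values are averages over masked inputs

For a set $R$ of size $m$ and $1\le k<m$, define

$$\phi^{(k)}(v;R)=\frac m{k(m-k)}\,\mathbb E_S\Big[v(S)\Big(\mathbf 1_S-\frac km\mathbf 1_R\Big)\Big],$$

where $S$ is a uniform $k$-subset of $R$. Put $\phi^{(k)}(v)=\phi^{(k)}(v;[n])$ and $w_k=(k(n-k))^{-1/2}$.

**Lemma 3.** *Every game satisfies*

$$\phi(v)=\frac{v([n])-v(\emptyset)}n\,\mathbf 1+\sum_{k=1}^{n-1}\phi^{(k)}(v), \tag{2}$$

$$\|\phi^{(k)}(v;R)\|_2^2\le\frac2{k(m-k)}\,\mathbb E_S\,v(S)^2, \tag{3}$$

$$\phi^{(k)}(v)=\mathbb E_R\,\phi^{(k)}(v;R), \tag{4}$$

*where $R$ in (4) is a uniform $m$-subset of $[n]$.* (Proof in Appendix B.3)

The vector $\phi^{(k)}(v_x;R)$ depends on $x$ only through $x_R$. Equation (4) therefore writes each level of the SHAP map as an average over masked inputs. If $R$ omits half as many features as $S$, the bound (3) worsens by at most a constant factor. Lemma 2(a) then gives our structural result.

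**Theorem 4.** *Every masked model $V$ satisfies*

$$\operatorname{dist}(\phi^V,\mathcal P_d)^2\le A\,d^{-1/C}.$$

*More precisely, for $1\le k<n$,*

$$\operatorname{dist}\big(x\mapsto\phi^{(k)}(v_x),\ \mathcal P_d\big)\le5w_k\,e^{-(n-k)/(8\delta n)}. \tag{5}$$

(Proof in Appendix B.4)

The theorem assumes nothing about $V$ beyond boundedness. The background distribution can be unrelated to $\mu$, and the predictor can be far from every low-degree polynomial.

## 4 Computing SHAP values with a low-degree representation

**Query access.** For a set $I\subseteq[n-1]$ of levels, let $W_I=\sum_{k\in I}w_k$. Draw $k\in I$ with probability $w_k/W_I$ and draw a uniform $k$-set $S$. Query $V(S,x_S)$, and call the answer $Y$. Set

$$\xi_I(x)=W_I\,n\,w_k\,Y\Big(\mathbf 1_S-\frac kn\mathbf 1\Big),\qquad \xi_\emptyset=0.$$

This is a standard estimator [see Li et al., 2026]. It satisfies

$$\mathbb E\,\xi_I(x)=\sum_{k\in I}\phi^{(k)}(v_x),\qquad\|\xi_I(x)\|_2\le W_I\sqrt n. \tag{6}$$

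Suppose that $q\ge0$ queries are allowed per explained input, and put $b=\max\{1,q/n\}$. Call level $k$ *online* if $n-k\le8\delta n\log b$, and *offline* otherwise. When $q\le n$, every level is offline. The algorithm has two steps.

1. **Once.** Draw inputs from $\mu$ and label each with $\xi_{\rm offline}$. Fit each coordinate by least squares over $\mathcal P_d$, and clip predictions to $[-5,5]$.
2. **For each input $x$.** Evaluate the fit. If there are online levels, add the average of $q$ copies of $\xi_{\rm online}(x)$.

**Theorem 5.** *With $(nK)^{O(d)}$ samples, queries and arithmetic operations in Step 1, the error of this algorithm on every masked model is at most*

$$A\Big(d^{-1/C}\,\frac{1+\log b}b+\frac1n\Big).$$

*In particular, it achieves error $A\,d^{-1/C}$ with no queries after preprocessing.* (Proof in Appendix B.5)

Thus degree $(A/\varepsilon)^C$ suffices for error $\varepsilon$. For fixed $C$ and $\varepsilon$, the algorithm runs in polynomial time. By comparison, learning an arbitrary bounded predictor on the uniform cube takes $2^{\Omega(n)}$ queries.

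**Conditional SHAP values from samples.** Suppose now that we only have i.i.d. pairs $(X,Y)$ with $|Y|\le1$. Let $h(x)=\mathbb E[Y\mid X=x]$. The label $Y$ can be a model output or an observed outcome.

For each $1\le k<n$, mask the samples down to $k$ random features. Regress $Y$ on $\mathcal P_d$, and clip the fit to $[-1,1]$. These fits form a masked model $\hat V$, which we set to zero on levels $0$ and $n$. Then run the preceding algorithm on $\hat V$, with fresh samples and $q=0$.

**Theorem 6.** *This algorithm uses $(nK)^{O(d)}$ samples and arithmetic operations. Its error for the conditional SHAP values of $h$ is at most $A_C\,d^{-1/C}$. Here $A_1$ is an absolute constant, and $A_C=A\,(C/(C-1))^2$ for $C>1$.* (Proof in Appendix B.6)

**Continuous features.** Rounding preserves spectral independence for well-conditioned log-concave distributions, which include correlated Gaussians.

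**Corollary 7.** *Let $X\in\mathbb R^n$ have mean zero and density $e^{-\Lambda}$, where $I\preceq\nabla^2\Lambda\preceq\kappa I$. Let $h:\mathbb R^n\to[-1,1]$ be $L$-Lipschitz, with $L\ge1$. Run the algorithms on features rounded to a suitable grid of size $K=\operatorname{poly}(n,L,\kappa)$. Then Theorem 5 for interventional SHAP and Theorem 6 for conditional SHAP hold with $C=\kappa$. The error is measured against the SHAP values of the unrounded problem.* (Proof in Appendix B.7)

The Lipschitz constant does not enter the exponent of the running time.

**Mixtures.** Theorem 5 also covers a mixture of $s$ distributions $\mu_z$, each $C$-spectrally independent, provided the posterior probabilities $\Pr[z\mid x]$ can be evaluated. Regress on the products of these probabilities with $\mathcal P_d$, which multiplies the dimension by $s$. If $p_z$ approximates the target under $\mu_z$, Jensen's inequality bounds the squared error of $\sum_z\Pr[z\mid x]\,p_z(x)$ by the average of the component errors. The proof is otherwise unchanged.

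## 5 The limits of amortization

An *$(M,q)$-scheme* knows $\mu$ and the background distribution. It reads the whole truth table of $h$, computes without limit, and stores $M$ bits. Given an input $x$, it uses these bits and at most $q$ adaptive evaluations of $h$ to output an explanation. The two phases may share unlimited randomness.

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. Let $C\ge1$ be an integer, let $n\ge n_0(C)$, and let $1\le d\le n^{1/4}$ and $0\le q\le n^{3/2}$ be integers. There is a $C$-spectrally independent distribution on $\{0,1\}^n$ for which every $(n^d,q)$-scheme has error at least*

$$\frac{c\,d^{-1/C}}{\max\{1,q/n\}}$$

*on some predictor $h:\{0,1\}^n\to\{-1,1\}$. This holds for conditional SHAP, and for interventional SHAP with a fixed background distribution.* (Proof in Appendix B.8)

In the hard instance, part of the input is a sparse address in which every bit is repeated $C$ times. The address survives the masking of about a $d^{-1/C}$ fraction of the features. Each address selects its own function of the remaining features. There are too many addresses to store, and a query reveals little about the selected function.

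For a Boolean predictor, $M$ preprocessing queries yield at most $M$ bits. The same is true of $M$ labeled samples, since their inputs can be treated as shared randomness. Theorems 5 and 8 therefore give the tradeoff in the abstract for $n^A\le M\le e^{n^{1/4}}$ and $q\le n^{3/2}$. They also show that the rate in Theorem 6 is optimal.

Two further consequences follow.

- In the worst case, allowing up to $n$ queries per input improves on pure amortization by only a constant factor.
- Taking $C\ge\log d$ makes $d^{-1/C}$ at least $1/e$. Without an assumption on $\mu$, no polynomial-size representation achieves a sufficiently small constant error, even with $n$ queries per input.

## Conclusions

Amortized explanation does not require a simple or learnable predictor. Under $C$-spectral independence, degree $\Theta_C(\varepsilon^{-C})$ suffices for both interventional and conditional SHAP values, and the latter can be learned from ordinary data. For binary features and integer $C$, the resulting cost $n^{\Theta_C(\varepsilon^{-C})}$ is optimal. Structural assumptions such as Fourier sparsity are needed to go below this cost. Appendix C discusses the limitations.

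## References

- K. Aas, M. Jullum, A. Løland. Explaining individual predictions when features are dependent. *Artificial Intelligence*, 2021.
- V. L. Alev, L. C. Lau. Improved analysis of higher order random walks and applications. *STOC*, 2020.
- N. Anari, K. Liu, S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. *FOCS*, 2020.
- F. Ascolani, H. Lavenant, G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.
- G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.
- I. Covert, S. Lundberg, S.-I. Lee. Explaining by removing. *JMLR*, 2021.
- I. Covert, C. Kim, S.-I. Lee, J. Zou, T. Hashimoto. Stochastic amortization. *NeurIPS*, 2024.
- R. Eldan, F. Koehler, O. Zeitouni. A spectral condition for spectral gap. *Probability Theory and Related Fields*, 2022.
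- C. Frye, D. de Mijolla, T. Begley, L. Cowton, M. Stanley, I. Feige. Shapley explainability on the data manifold. *ICLR*, 2021.
- F. Fumagalli, L. Butler, J. S. Kang, K. Ramchandran, R. T. Witter. An odd estimator for Shapley values. *ICML*, 2026.
- A. Gnasso. Semiparametric inference for conditional Shapley feature importance. arXiv:2609.10313, 2026.
- A. Gorji, A. Amrollahi, A. Krause. SHAP values via sparse Fourier representation. *NeurIPS*, 2025. arXiv:2410.06300.
- R. Gotlib, T. Kaufman. Fine grained analysis of high dimensional random walks. *RANDOM*, 2023.
- L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
- N. Jethani, M. Sudarshan, I. Covert, S.-I. Lee, R. Ranganath. FastSHAP: Real-time Shapley value estimation. *ICLR*, 2022.
- W. Li, Y. Yu, B. K. H. Low. Adalina: Adaptive linear approximation for the Shapley value and beyond. *ICML*, 2026.
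- S. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.
- R. Morales. SHAP values through general Fourier representations. arXiv:2511.00185, 2025.
- C. Musco, R. T. Witter. Provably accurate Shapley value estimation via leverage score sampling. *ICLR*, 2025.
- A. B. Owen. Sobol' indices and Shapley value. *SIAM/ASA Journal on Uncertainty Quantification*, 2014.
- G. Owen. Multilinear extensions of games. *Management Science*, 1972.
- G. Van den Broeck, A. Lykov, M. Schleich, D. Suciu. On the tractability of SHAP explanations. *AAAI*, 2021.
- J. Whitehouse, A. Sawarni, V. Syrgkanis. Statistical inference and learning for Shapley additive explanations (SHAP). arXiv:2602.10532, 2026.
- A. C. Yao. Coherent functions and program checkers. *STOC*, 1990.

## A Relevant work

### A.1 Estimating and amortizing SHAP values

Musco and Witter [2025], Fumagalli et al. [2026] and Li et al. [2026] estimate the Shapley value of one game at a time. Our algorithms follow known amortized designs. Frye et al. [2021] and Jethani et al. [2022] learn a masked surrogate, and Covert et al. [2024] regress on noisy attributions. What we add is an explicit function class that approximates every SHAP map, together with a matching lower bound.

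When $\mu$ is a product distribution and is also the background, each Fourier term is divided equally among its features [Morales, 2025; see also Owen, 2014]. In that special case, the first statement of Theorem 4 follows directly from Parseval's identity. Morales bounds the SHAP error in terms of the approximation error of the predictor.

### A.2 Conditional SHAP values

Aas et al. [2021] estimate conditional SHAP values by modeling the conditional distributions. Van den Broeck et al. [2021] prove hardness results for exact computation. Whitehouse et al. [2026] and Gnasso [2026] give statistical guarantees that depend on how well auxiliary functions can be estimated. Theorem 6 derives the required approximation rates from (1) alone.

### A.3 Low-degree approximation under dependence

The case $d=0$ of Lemma 1 is the local-to-global theorem of Alev and Lau [2020], and Step 1 of its proof is their argument. Gotlib and Kaufman [2023] prove improved contraction for functions orthogonal to low levels. The closest result to Lemma 2(a) is by Chandrasekaran et al. [2026]. For binary distributions that satisfy a Poincaré inequality under every conditioning, they prove exponential decay of high-degree functions under masking. They use it to learn noise-stable function classes.

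We include proofs because we need general alphabets, hypothesis (1), and distance bounds on intermediate levels.

## B Proofs

We use two elementary estimates. First, $\sum_kw_k\le\pi$, by comparison with an integral. Second, every nonincreasing function $a\ge0$ satisfies

$$\sum_{k=1}^{n-1}w_k\,a(n-k)\le2\sum_{1\le j\le n/2}\frac{a(j)}{\sqrt{jn/2}}\le\sqrt{\frac8n}\int_0^\infty\frac{a(y)}{\sqrt y}\,dy. \tag{7}$$

We also note that $\delta<1$ implies $\delta\ge C/(d+1)$, and hence $\delta n\ge C$.

### B.1 Proof of Lemma 1

The claim is trivial if $k+1\le d$, because every function on such a level lies in $\mathcal P_d$.

**Step 1.** For $g$ on level $k$, with $1\le k<n-C$, we show that

$$\|g\|^2-\|\mathsf Ug\|^2\ge\frac k{k+1}\cdot\frac{n-k+1-C}{n-k}\,\big(\|g\|^2-\|\mathsf Dg\|^2\big). \tag{8}$$

Condition on $\tau_{k-1}$, which leaves $\ell=n-k+1$ features unrevealed. For each such feature $i$, put

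$$g_i=g(\tau_{k-1}\cup\{(i,X_i)\})-\mathsf Dg(\tau_{k-1}),\qquad \sigma^2=\frac1\ell\sum_i\mathbb E\,g_i^2.$$

The sum $\sum_ig_i$ has conditional mean zero, so (1) gives $\mathbb E(\sum_ig_i)^2\le C\ell\sigma^2$. For a uniform pair $i\ne j$,

$$\frac12\mathbb E(g_i-g_j)^2=\frac{\ell^2\sigma^2-\mathbb E(\sum_ig_i)^2}{\ell(\ell-1)}\ge\frac{\ell-C}{\ell-1}\,\sigma^2.$$

The mean of $\sigma^2$ over $\tau_{k-1}$ is $\|g\|^2-\|\mathsf Dg\|^2$.

The left side of (8) is half the mean squared difference of $g$ at two independent deletions from $\tau_{k+1}$. These deletions differ with probability $k/(k+1)$. Given that they differ, they have the law of the pair above. This proves (8).

**Step 2.** Define

$$c_{d+1}=1,\qquad c_{k+1}=c_k\cdot\frac k{k+1}\cdot\frac{n-k+1-C}{n-k}\quad(d+1\le k<n-C).$$

We prove by induction that every $f$ on level $k$ satisfies

$$c_k\operatorname{dist}(f,\mathcal P_d)^2\le\|f\|^2-\|\mathsf Df\|^2.$$

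We will use the identity

$$\|f\|^2-\|\mathsf Df\|^2=\|f-\mathsf{UD}f\|^2+\big(\|\mathsf Df\|^2-\|\mathsf{UD}f\|^2\big). \tag{9}$$

On level $d+1$ we have $\mathsf{UD}f\in\mathcal P_d$, so (9) gives the base case.

For the inductive step, put $c=c_{k+1}\in(0,1]$. By (8) and the inductive hypothesis, every $g$ on level $k$ satisfies

$$c\operatorname{dist}(g,\mathcal P_d)^2\le\|g\|^2-\|\mathsf Ug\|^2. \tag{10}$$

Let $e\perp\mathcal P_d$ be a unit vector on level $k+1$. Then $\mathsf De\perp\mathcal P_d$, so (10) gives $\|\mathsf{UD}e\|\le\sqrt{1-c}\,\|\mathsf De\|$. Since $\|\mathsf De\|^2=\langle e,\mathsf{UD}e\rangle$, it follows that $\|\mathsf De\|\le\sqrt{1-c}$.

For any $f$ on level $k+1$, applying (10) to $\mathsf Df$ gives

$$\begin{aligned}\langle e,f\rangle&=\langle e,f-\mathsf{UD}f\rangle+\langle\mathsf De,\mathsf Df\rangle\\&\le\|f-\mathsf{UD}f\|+\sqrt{1-c}\,\operatorname{dist}(\mathsf Df,\mathcal P_d)\\&\le\|f-\mathsf{UD}f\|+\sqrt{\tfrac{1-c}c}\,\big(\|\mathsf Df\|^2-\|\mathsf{UD}f\|^2\big)^{1/2}.\end{aligned}$$

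By Cauchy–Schwarz and (9), this is at most $c^{-1/2}(\|f\|^2-\|\mathsf Df\|^2)^{1/2}$. Taking the supremum over $e$ completes the induction.

**Step 3.** Using $(1+z)^{-1}\ge e^{-z}$,

$$c_{k+1}=\frac{d+1}{k+1}\prod_{j=d+1}^k\Big(1+\frac{C-1}{n-j+1-C}\Big)^{-1}\ge\frac{d+1}n\exp\Big(-(C-1)\int_{n-k-C}^{n-C}\frac{dy}y\Big)\ge\frac{d+1}n\,u_k^{C-1}.\qquad\blacksquare$$

### B.2 Proof of Lemma 2

**(a)** Let $e\perp\mathcal P_d$ be a function on level $n$, and put $e_k=\mathsf D^{n-k}e$. Each $e_k$ is orthogonal to $\mathcal P_d$. For $k<n-C$, Lemma 1 gives

$$\|e_k\|^2\le\exp\Big(-\frac{d+1}n\,u_k^{C-1}\Big)\|e_{k+1}\|^2.$$

On the remaining levels, $\|e_k\|\le\|e_{k+1}\|$. Moreover,

$$\frac1n\sum_{m\le k<n-C}u_k^{C-1}\ge\int_0^{u_m}u^{C-1}\,du=\frac{u_m^C}C.$$

Therefore

$$\|e_m\|\le e^{-(u_m/\delta)^C/2}\,\|e\|. \tag{11}$$

Part (a) follows because $\langle e,\mathsf U^{n-m}g\rangle=\langle e_m,g\rangle$.

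**(b)** Condition on $\tau_{k-1}$. For each unrevealed feature $i$, put $g_i=\mathbb E[h\mid\tau_{k-1},X_i]-V_{k-1}$, and let $s=\sum_i\mathbb E\,g_i^2$. By (1),

$$s=\mathbb E\Big[h\sum_ig_i\Big]\le\sqrt{Cs},$$

so $s\le C$. Averaging over $\tau_{k-1}$ gives $\|V_k\|^2-\|V_{k-1}\|^2\le C/(n-k+1)$. Lemma 1 now yields

$$\operatorname{dist}(V_k,\mathcal P_d)^2\le\frac n{(d+1)u_{k-1}^{C-1}}\cdot\frac C{n-k+1}\le\Big(\frac\delta{u_k}\Big)^C.$$

Suppose that $C=1$. Applying (1) to $g_i\pm g_j$ shows that any two features are independent given any set of other features. By the chain rule for mutual information, $\mu$ is a product distribution. Hence

$$\mathsf D^{n-k}\mathbf 1[\sigma\subseteq\cdot\,](\tau)=\prod_{(i,a)\in\sigma}\Big(\mathbf 1[(i,a)\in\tau]+\mu_i(a)\Big(1-\sum_{a'}\mathbf 1[(i,a')\in\tau]\Big)\Big),$$

so $\mathsf D^{n-k}$ preserves $\mathcal P_d$. Apply (11) to the component of $h$ orthogonal to $\mathcal P_d$. $\blacksquare$

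### B.3 Proof of Lemma 3

Let $|S|=k$. The coefficient of $v(S)$ in $\phi_i(v)$ is $1/(k\binom nk)$ if $i\in S$, and $-1/((n-k)\binom nk)$ otherwise. These are the coefficients in (2).

For a uniform $k$-subset $S$ of $R$, the vector $\mathbf 1_S-\frac km\mathbf 1_R$ is centered. Its covariance matrix has operator norm $\frac{k(m-k)}{m(m-1)}$. Cauchy–Schwarz in each unit direction gives

$$\|\phi^{(k)}(v;R)\|_2^2\le\frac m{(m-1)\,k(m-k)}\,\mathbb E\,v(S)^2,$$

which implies (3).

If $R$ is also uniform, then $S$ is a uniform $k$-subset of $[n]$. Given $S$, each feature outside $S$ lies in $R$ with probability $(m-k)/(n-k)$. Thus

$$\mathbb E\Big[\mathbf 1_S-\frac km\mathbf 1_R\,\Big|\,S\Big]=\frac{n(m-k)}{m(n-k)}\Big(\mathbf 1_S-\frac kn\mathbf 1\Big),$$

which gives (4). $\blacksquare$

### B.4 Proof of Theorem 4

Put $j=n-k$ and $m=n-\lfloor j/2\rfloor$. Define $G(R,x_R)=\phi^{(k)}(v_x;R)$, a vector-valued function on level $m$. Since $m-k\ge j/2$, (3) gives $\|G\|\le2w_k$. By (4), $\phi^{(k)}(v_x)=\mathsf U^{n-m}G(x)$. Applying Lemma 2(a) to each coordinate bounds the distance in (5) by

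$$2w_k\,e^{-(u_m/\delta)^C/2}.$$

If $j<6\delta n$, then (5) follows from $2\le5e^{-3/4}$.

Otherwise $\delta<1$, so $j\ge6C$. Then

$$u_m\ge\frac{j/2-1/2-C}n\ge\frac j{4n}\ge\delta.$$

Hence $(u_m/\delta)^C\ge j/(4\delta n)$, and (5) follows again.

By (7), the right sides of (5) sum to at most $40\sqrt{\pi\delta}$. The first term of (2) has norm at most $2/\sqrt n\le2d^{-1/(2C)}$. The triangle inequality finishes the proof. $\blacksquare$

### B.5 Proof of Theorem 5

We use the following result [Györfi et al., 2002, Theorem 11.3]. Let $f(z)=\mathbb E[Y\mid Z=z]$, and suppose that $|f|\le B$ and $\operatorname{Var}(Y\mid Z)\le\sigma^2$. Let $\hat f$ be the least squares fit to $N$ i.i.d. samples over a linear space $\mathcal F$, clipped to $[-B,B]$. Then

$$\mathbb E\|\hat f-f\|^2\le8\operatorname{dist}(f,\mathcal F)^2+A\max\{\sigma^2,B^2\}\,\frac{(1+\log N)\dim\mathcal F}N. \tag{12}$$

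**Offline levels.** The target of Step 1 is $F(x)=\sum_{k\text{ offline}}\phi^{(k)}(v_x)$. By (3), $\|F(x)\|_2\le\sqrt2\,\pi<5$. By (6), each label coordinate has variance at most $\pi^2n$.

For an offline level, $j=n-k$ exceeds $8\delta n\log b$, so

$$e^{-j/(8\delta n)}\le b^{-1/2}e^{-j/(16\delta n)}.$$

Equations (5) and (7) give $\operatorname{dist}(F,\mathcal P_d)^2\le A\delta/b$. Summing (12) over the coordinates bounds the offline error by

$$\frac{A\delta}b+An^2(nK+1)^d\,\frac{1+\log N}N.$$

The second term is at most $1/n$ for some $N=(nK)^{O(d)}$. Least squares takes polynomial time in $N$, $n$ and $(nK+1)^d$.

**Online levels.** Applying (7) to an indicator function gives $W_{\rm online}^2\le256\,\delta\log b$. If there are online levels, then $q=nb$. By (6), their estimate has mean squared error at most $256\,\delta(\log b)/b$.

Finally, the omitted first term of (2) has squared norm at most $4/n$. Combining the three errors proves the theorem. $\blacksquare$

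### B.6 Proof of Theorem 6

We have $\mathbb E[Y\mid\tau_k]=V_k(\tau_k)$. By (12), $(nK)^{O(d)}$ samples ensure

$$\big(\mathbb E\|\hat V_k-V_k\|^2\big)^{1/2}\le\sqrt8\operatorname{dist}(V_k,\mathcal P_d)+n^{-1/2}.$$

Apply (2) and (3) to $\hat V-V$, and use Minkowski's inequality:

$$\big(\mathbb E\|\phi^{\hat V}(X)-\phi^V(X)\|_2^2\big)^{1/2}\le4\sum_kw_k\operatorname{dist}(V_k,\mathcal P_d)+An^{-1/2}. \tag{13}$$

Each distance is at most $1$. If $j=n-k>2\delta n$, then $j>2C$, so $u_k\ge j/(2n)$. Lemma 2(b) therefore gives $\operatorname{dist}(V_k,\mathcal P_d)\le a(n-k)$, where

$$a(y)=\begin{cases}\min\{1,(2\delta n/y)^{C/2}\},&C>1,\\2e^{-y/(4\delta n)},&C=1.\end{cases}$$

By (7), the sum in (13) is at most $8\sqrt\delta\,C/(C-1)$ for $C>1$, and at most $A\sqrt\delta$ for $C=1$.

Conditionally on $\hat V$, Theorem 5 approximates $\phi^{\hat V}$ with error $Ad^{-1/C}$. The triangle inequality completes the proof. $\blacksquare$

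### B.7 Proof of Corollary 7

Put $Q=\lceil nL(1+\kappa)\rceil$. Let $X_i'$ be the point of $Q^{-1}\mathbb Z\cap[-Q,Q]$ nearest to $X_i$. The Poincaré inequality for $1$-strongly log-concave measures gives $\mathbb EX_i^2\le1$ and $\mathbb EX_i^4\le5$. Hence $\mathbb E\|X-X'\|_2^2\le6n/Q^2$.

**Spectral independence.** We use the variance form of the entropy tensorization theorem of Ascolani et al. [2024]. If $Z$ has a $1$-strongly convex and $\kappa$-smooth potential, then

$$\operatorname{Var}f(Z)\le\kappa\sum_i\mathbb E\operatorname{Var}(f(Z)\mid Z_{-i}).$$

Conditioning on $X_S'$ restricts $X_S$ to a box. The remaining features then have potential $-\log\int_{\rm box}e^{-\Lambda(z,y)}dz$, up to a constant. This is $1$-strongly convex by Prékopa's theorem. It is $\kappa$-smooth because

$$\log\int_{\rm box}e^{\kappa\|y\|^2/2-\Lambda(z,y)}\,dz$$

is convex in $y$ by Hölder's inequality. Taking $f=\sum_ig_i(X_i')$ proves (1) for $X'$ with $C=\kappa$.

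**Rounding error.** The interventional masked model is $L$-Lipschitz in $x_S$. We use its restriction to the grid as the rounded model $V'$.

For conditional SHAP, consider the conditional laws given $X_S=z$ and $X_S=z'$. Their potentials are $1$-strongly convex, and the gradients differ by at most $\kappa\|z-z'\|_2$. Synchronously coupling the two Langevin diffusions bounds the Wasserstein distance by $\kappa\|z-z'\|_2$. Thus $V$ is $L(1+\kappa)$-Lipschitz in $x_S$.

The conditional masked model of the data $(X',Y)$ is $V'(S,X_S')=\mathbb E[V(S,X_S)\mid X_S']$. This is the best $L^2$ approximation of $V(S,X_S)$ by a function of $X_S'$.

In both cases, for every $S$,

$$\mathbb E\big(V(S,X_S)-V'(S,X_S')\big)^2\le L^2(1+\kappa)^2\,\frac{6n}{Q^2}\le\frac6n.$$

By (2) and (3), $\mathbb E\|\phi^V(X)-\phi^{V'}(X')\|_2^2\le A/n$. Both theorems absorb this term. $\blacksquare$

### B.8 Proof of Theorem 8

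The proof combines an Assouad-type testing argument with the random-subset argument used for the box problem of Yao [1990]. We bound the average error over a random predictor.

**The distribution.** Form $n_1=\lfloor n/(2C)\rfloor$ groups of $C$ features. Write $y$ for the remaining $\ell\ge n/2$ features. The *address* $a(x)\in\{0,1\}^{n_1}$ lists the OR of each group.

Under $\mu$, all features in a group equal one Bernoulli$(12d/n_1)$ bit. These bits are independent, and $y$ is uniform and independent of them. Thus $\mu$ is $C$-spectrally independent. The interventional background sets all groups to zero and draws $y$ uniformly.

By Chebyshev's inequality, the address has weight in $[6d,18d]$ with probability at least $2/3$. We condition on one such weight $w$ for the rest of the proof. The address $a$ of the explained input is then uniform on a set $\mathcal A$. For large $n$,

$$|\mathcal A|\ge(n_1/w)^w\ge n^{4d}.$$

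**The predictor.** Let $m\ge2$ be the power of two with $(60d)^{1/C}\le m<2(60d)^{1/C}$. Split $y$ into $\lfloor\ell/m\rfloor$ blocks of size $m$, ignoring any remainder. In each block, take the $m-1$ nonconstant rows of the Walsh–Hadamard matrix. For each row, let $T$ be its set of negative positions, and put

$$z_T=\frac{2\cdot\mathbf 1_T-\mathbf 1_{\rm block}}{\sqrt m}.$$

There are $r$ such sets in total, where $n/8\le r\le n$. They have three properties:

- The vectors $z_T$ are orthonormal.
- Each set has $|T|=m/2$ and $\langle z_T,\mathbf 1_T\rangle=\sqrt m/2$.
- Every nonempty symmetric difference of these sets has size at least $m/2$.

Write $\chi_F(y)=(-1)^{\sum_{i\in F}y_i}$, and set

$$b=\max\{1,q/n\},\qquad\theta=\frac{2^{-15}}{\sqrt{nb}},\qquad\rho=\theta\sqrt{r/m}.$$

Then $\rho^2\ge c'd^{-1/C}/b\ge c'n^{-3/4}$ for an absolute constant $c'>0$.

For every address $a'$, independently draw uniform signs $s_{a',T}$. Then draw the values $h_{a'}(y)\in\{-1,1\}$ independently, with means

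$$\bar h_{a'}(y)=\frac12\sin\Big(\theta\sum_Ts_{a',T}\chi_T(y)\Big)=\frac12\operatorname{Im}\prod_T\big(\cos\theta+\mathrm i\,s_{a',T}\chi_T(y)\sin\theta\big). \tag{14}$$

Set $h(x)=h_{a(x)}(y)$. The tables $H_{a'}=(s_{a'},h_{a'})$ are i.i.d.

**The SHAP values.** From now on, $\phi$ and $\hat\phi$ denote only the coordinates in $y$. Restricting to them can only decrease the error. Expand $h_{a'}=\sum_F\hat h_{a'}(F)\chi_F$.

We use the formula $\phi_i(v)=\int_0^1\mathbb E[v(S\cup\{i\})-v(S)]\,dt$, where $S$ contains each other feature independently with probability $t$ [Owen, 1972]. It gives

$$\phi=\sum_{F\ne\emptyset}\mathbf 1_F\,\chi_F(y)\int_0^1t^{|F|-1}\sum_{a'}P_t(a,a')\,\hat h_{a'}(F)\,dt. \tag{15}$$

Here $P_t(a,\cdot)$ is the law of the address after the removed features are filled in. A group can change only if all its $C$ features are removed. It is then resampled in the conditional case and set to zero in the interventional case. In both cases,

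$$P_t(a,a)\ge1-(w+12d)(1-t)^C\ge1-30d(1-t)^C. \tag{16}$$

**Step 1: the norm of $\phi$.** Orthogonality in $y$ and Jensen's inequality in (15) give

$$\mathbb E\|\phi\|_2^2\le\sum_{F\ne\emptyset}\frac{\mathbb E\,\hat h_a(F)^2}{|F|}.$$

By (14), every nonconstant frequency of $\bar h_a$ has size at least $m/2$, and $\mathbb E\,\bar h_a^2\le\theta^2r/4$. Given the signs, each Fourier coefficient of $h_a-\bar h_a$ is centered and has variance at most $2^{-\ell}$. Also $\sum_{F\ne\emptyset}2^{-\ell}/|F|\le4/(\ell+1)$. For large $n$, therefore,

$$\mathbb E\|\phi\|_2^2\le\frac{\rho^2}2+\frac8n\le\rho^2. \tag{17}$$

**Step 2: $\phi$ correlates with the hidden signs.** Define

$$\psi=\sum_Ts_{a,T}\,\chi_T(y)\,z_T,\qquad\text{so that }\|\psi\|_2=\sqrt r.$$

By (14), averaging over the predictor gives $\mathbb E[s_{a,T}h_a]=\gamma\chi_T$, where

$$\gamma=\tfrac12\sin\theta\cos^{r-1}\theta\ge\theta/8.$$

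The inequality uses $r\theta^2\le1$. Tables at other addresses are independent of $s_{a,T}$, so they contribute nothing to $\mathbb E[s_{a,T}\phi]$.

For $t\ge1-1/m$, we have $t^{m/2-1}\ge1/2$, and (16) gives $P_t(a,a)\ge1/2$. Hence (15) implies

$$\mathbb E\langle\phi,\psi\rangle\ge r\cdot\frac{\sqrt m}2\cdot\frac\gamma{4m}\ge\frac{\sqrt r\,\rho}{64}. \tag{18}$$

**Step 3: the scheme cannot guess the signs.** Let $Z$ be the stored string. The scheme's *view* consists of its randomness, $x$, $Z$ and the answers to its queries. We claim that, for every $T$ and every function $g$ of the view with $|g|\le1$,

$$\mathbb E[s_{a,T}\,g]\le2^{-14}. \tag{19}$$

For the analysis, draw a uniform set $B\subseteq\mathcal A$ of size $n^{d+1}$ that contains $a$. Given $a$, this set is independent of the execution. The probability that the scheme queries an address in $B\setminus\{a\}$ is at most

$$q|B|/|\mathcal A|\le n^{-1/2}.$$

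Replace $g$ by zero on this event. The modified function can be computed from at most $q$ queries to $h_a$ and the side information

$$\Xi=\big(\text{randomness},\ x,\ B,\ Z,\ (H_{a'})_{a'\notin B}\big).$$

Condition on the randomness, on $B$ and on the tables outside $B$. The tables inside $B$ are independent, so their mutual informations with $Z$ sum to at most $n^d$. Moreover, $a$ is uniform in $B$ and independent of these tables and of $Z$. Therefore

$$I(H_a;\Xi)\le n^d/|B|=1/n.$$

By Pinsker's inequality, treating $H_a$ and $\Xi$ as independent changes the expectation by at most $2n^{-1/2}$.

Under independence, fix $\Xi$ and all signs of $s_a$ except $s_{a,T}$. A query at a new point returns a sign whose mean lies in $[-1/2,1/2]$. Flipping $s_{a,T}$ changes this mean by at most $\theta$. Each query thus contributes at most $4\theta^2/3$ to the KL divergence between the two transcripts. By the chain rule and Pinsker's inequality, their total variation distance is at most $\theta\sqrt q\le2^{-15}$.

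Altogether $\mathbb E[s_{a,T}\,g]\le2^{-15}+3n^{-1/2}$, which proves (19) for large $n$.

**Conclusion.** Apply (19) with $g=\mathbb E[s_{a,T}\mid\text{view}]$. Since $y$ is part of the view and the $z_T$ are orthonormal,

$$\mathbb E\big\|\mathbb E[\psi\mid\text{view}]\big\|_2^2\le2^{-14}r.$$

Let $\eta^2=\mathbb E\|\hat\phi-\phi\|_2^2$. By (17), $(\mathbb E\|\hat\phi\|_2^2)^{1/2}\le\rho+\eta$. Since $\hat\phi$ is a function of the view, (18) and Cauchy–Schwarz give

$$\frac{\sqrt r\,\rho}{64}\le\mathbb E\langle\phi-\hat\phi,\psi\rangle+\mathbb E\langle\hat\phi,\psi\rangle\le\sqrt r\Big(\eta+\frac{\rho+\eta}{128}\Big).$$

Thus $\eta\ge\rho/256$. This holds for every weight in $[6d,18d]$, so the unconditional average error is at least

$$\frac23\Big(\frac\rho{256}\Big)^2\ge\frac{c\,d^{-1/C}}b.$$

Some predictor has error at least this average. $\blacksquare$

## C Limitations & Future Work

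**Accuracy.** The algorithms run in polynomial time only for fixed $C$ and fixed accuracy. Theorem 8 shows that this is unavoidable for arbitrary predictors. We have not optimized the constants, and we make no empirical claims. All guarantees are averages over $X\sim\mu$.

**Remaining gaps.** For noninteger $C$, the lower bound applies with $\lfloor C\rfloor$ and does not match the upper bound. For $q>n$, a factor $1+\log(q/n)$ separates the bounds. The lower bound is proved only for $q\le n^{3/2}$.

**Strong dependence.** Data with strong latent factors can have $C$ of order $n$. The mixture extension in Section 4 handles finitely many components when their posterior probabilities are available. The cost of amortization when these probabilities must also be learned remains open.
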